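# Understanding the Price of Atomic Supervision in Chain-of-Thought Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chain-of-Thought (CoT) model can be trained on $n$ complete chains of $T$ steps, or on $n$ independent atomic records of each step. Both datasets contain $nT$ transitions. We study how much worse the second can be *for the same realizable task*. When the state keeps track of the prompt and the step number, and each step has at most $T$ possible outputs, the largest ratio between the two sample complexities is $(\log T)^{3+o(1)}$. The upper bound is a reduction: if $d$ complete chains suffice for constant error, then $\frac d\epsilon(\log T)^{3+o(1)}$ records per step suffice to generate the whole chain with error $\epsilon$, up to logarithms in $1/\epsilon$. Bounds through the capacity of the single-step class can lose a factor of $T$ here. The lower bound holds for every learner, even for the final answer alone, so the coupon-collector factor $\log T$ is not the worst case. When the state may forget the prompt, the ratio can be $\Omega(T)$.

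## 1 Introduction

CoT reasoning solves a problem by applying one predictor many times. Liang, Yuan and Zhou [1] study a learner that never sees a whole solution. It receives independent samples of each step, and must compose at test time what it has seen only in pieces. They bound the resulting risk through the capacity of the single-step class.

Learning from complete chains has been analyzed through the same capacity [2, 3, 4, 5]. Bounds of this kind do not compare the two forms of data on a given task. Consider the class of all binary chains on $d$ prompts. Its single-step class has VC dimension $dT$, yet $O(d)$ complete chains suffice for constant error. Atomic data need about $d\log T$ records per step, because each step of each chain must be collected.

In other classes the loss could be far larger. A complete chain shows relations among its $T$ steps, and these may identify the target even when each step alone looks random. Atomic data omit those relations. This leads to our question:

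> *If a task can be learned from a few complete chains, how many atomic records per step can it require?*

**Contributions.** First, we prove that a factor of $(\log T)^{3+o(1)}$ suffices for every task whose states track the prompt and whose steps have at most polynomially many possible outputs (Theorem 1). The proof uses the learner for complete chains as a black box. To our knowledge, no general bound with a factor $o(T)$ was known.

Second, we construct tasks that need a factor of $(\log T)^{3-o(1)}$ (Theorem 3). The exponent is therefore exactly three (Corollary 4).

Third, we show that tracking cannot be dropped. Without it, a task can be learnable from four chains and still need $\Omega(T)$ records per step (Proposition 5).

## 2 Preliminaries

**Problem Setting.** We use the sliding-window model of [1] with a finite vocabulary $\mathcal V$, and identify a predictor with its decoded map $\psi:\mathcal V^m\to\mathcal V^k$. From a prompt $z_0=x$ it generates
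$$\Delta z_i=\psi(z_{i-1}),\qquad z_i=z_{i-1}[k+1:m]\oplus\Delta z_i,$$
where $\oplus$ is concatenation. Its *chain* is $h_\psi(x)=(\Delta z_1,\dots,\Delta z_T)$, and $\Delta z_T$ is its final answer.

A *task* consists of a depth $T$, a prompt set $\mathcal X\subseteq\mathcal V^m$ and a class $\Psi$. The learner knows the task, but not the target $\psi_*\in\Psi$ or the prompt distribution $\mu$ on $\mathcal X$. It may be randomized and may return any predictor $\widehat\psi$. The error is
$$\operatorname{err}(\widehat\psi)=\Pr_{x\sim\mu}\big[h_{\widehat\psi}(x)\ne h_{\psi_*}(x)\big].$$
With one-hot outputs, the clipped final-task risk of [1] is at most this error times their loss bound.

Let $\mathcal D_i$ be the law of the *record* $(z_{i-1},\Delta z_i)$ under $\mu$ and $\psi_*$. We compare two datasets.

- *Complete chains:* $n$ independent pairs $(x,h_{\psi_*}(x))$ with $x\sim\mu$.
- *Atomic steps:* independent samples $S_i\sim\mathcal D_i^n$ for $i=1,\dots,T$.

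We write $n_{\rm chain}(\epsilon)$ and $n_{\rm atom}(\epsilon)$ for the least $n\ge1$ at which some learner has expected error at most $\epsilon$ for all $\mu$ and $\psi_*$.

**Notations.** Logarithms are natural unless marked, $[A]=\{1,\dots,A\}$, and $\operatorname{dist}$ is Hamming distance. The *branching number* $A\ge2$ bounds the number of values $h_\psi(x)_i$, $\psi\in\Psi$, for each $x$ and $i$. One can always take $A=|\mathcal V|^k$. After renaming these values, chains are strings in $[A]^T$.

## 3 Theoretical Analysis: From Complete Chains to Atomic Steps

**Assumption 1 (Prompt Tracking).** There is a map $\iota$ such that $\iota(z_{i-1})=(z_0,i)$ for all $i\le T$, along every chain generated by a member of $\Psi$ from a prompt in $\mathcal X$.

**Remark 1.** The assumption holds if each block restates the input and the progress made, as in the state-tracking format used in the experiments of [1]. Earlier outputs need not be retained. Records of the last step do then pair a prompt with its answer, but learning from such pairs alone can cost a factor of $T$ [2].

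### 3.1 An Upper Bound for Every Class

**Theorem 1 (Reduction to Complete Chains).** *There is a universal constant $C$ such that every task satisfying Assumption 1, with $T\ge3$ and $d=n_{\rm chain}(1/4)$, obeys*
$$n_{\rm atom}(\epsilon)\le C\,\frac d\epsilon\,\log^2T\;\log\frac{TA}{\epsilon}\;\log^4\frac{\log T}{\epsilon}\qquad(0<\epsilon\le1/4).$$

The proof is in Appendix A.3.

**Remark 2 (Implications of Theorem 1).** The capacity of the single-step class does not appear. By the optimal multiclass bound [6], $d=O(1+d_{\rm DS})$, where $d_{\rm DS}$ is the Daniely–Shalev-Shwartz dimension of the chain class $\{h_\psi\}$ on $\mathcal X$.

The proof reads only $(z_0,i,\Delta z_i)$ from a record, so it also applies to multi-label learning. For any class with $T$ binary labels, spreading the labels over independent examples, one label each, raises the label budget for exact-match prediction by at most a polylogarithmic factor.

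### 3.2 Halving the Uncertainty without Doubling the Error

The learner confines the unknown chain to Hamming balls of radii $T,T/2,T/4,\dots$ Once most chains are known within distance $t$, a small training set for the chain learner has a description of about $dt\log(TA)$ bits. The atomic records can reveal only that much information about it, so a typical further record reveals little. The next lemma turns this fact into a smaller ball.

**Lemma 2 (One-Scale Refinement).** *Let $U,Y$ be random strings in $[A]^T$, with $\operatorname{dist}(U,f)\le t$ for a fixed string $f$ and some $t>0$. Put $\rho=\Pr[U\ne Y]$ and $I=\sum_iI(U_i;Y_i)$. Then some string $a$ satisfies*
$$\Pr[\operatorname{dist}(Y,a)>t/6]\le\rho+400\rho^2+60I/t .$$

**Remark 3.** It is essential that the coefficient of $\rho$ is one. The learner cannot recognize the prompts on which an earlier ball was wrong, and their records contaminate later scales. Losing a constant factor at each scale would cost a power of $T$. The quadratic term is harmless while $\rho\ll1/\log T$.

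## 4 Specific Analysis: Tasks on Which Atomic Steps Lose

### 4.1 Main Theoretical Results

Fix an integer $\omega\ge1$. In this section $\mathcal V=\{0,1\}$ and $m=\omega k$, the constant $c>0$ depends only on $\omega$, and $T$ is sufficiently large.

**Theorem 3 (Three Logarithms Are Necessary).** *For every $d\ge1$ there is a task satisfying Assumption 1, with $A=2$ and $k=O(\log(dT))$, such that for all $0<\epsilon\le1/4$,*
$$n_{\rm chain}(\epsilon)\le\frac d\epsilon,\qquad n_{\rm atom}(\epsilon)\ge c\,\frac d\epsilon\,\frac{\log^3T}{(\log\log T)^4}.$$
*The lower bound holds even if only the final answer is scored.*

Since $n_{\rm chain}(\epsilon)\ge n_{\rm chain}(1/4)$, Theorems 1 and 3 give the following.

**Corollary 4 (The Price of Atomic Supervision).** *Fix $0<\epsilon\le1/4$. Over depth-$T$ tasks satisfying Assumption 1 with $A\le T$,*
$$\sup\frac{n_{\rm atom}(\epsilon)}{n_{\rm chain}(\epsilon)}=(\log T)^{3+o(1)}.$$

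**Proposition 5 (Necessity of Tracking).** *Without Assumption 1, there is a task with $k=O(\log T)$ such that $n_{\rm chain}(\epsilon)\le1/\epsilon$ for all $0<\epsilon\le1/4$, while $n_{\rm atom}(1/4)\ge cT$. This also holds if only the final answer is scored.*

The proofs of Theorem 3 and Proposition 5 are in Appendices A.4–A.6.

### 4.2 Discussion of the Exponent

In the task of Theorem 3, each complete chain names a part of the target. Three devices hide these names from single coordinates. Each contributes a factor of nearly $\log T$.

**Relay.** A prompt passes its name through about $\log T$ locations and displays it in only one. Each location is thus used rarely. Exceptional chains of total probability about $1/\log T$ then suffice to cancel what a location reveals about its name.

**Cover.** The exceptional chains need names of their own, or the task would be hard for complete chains too. We divide them among about $\log T$ nested levels, which makes each level rarer by that factor.

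**Noise.** The names of exceptional chains are sparse, with entropy about $\log T$ per nonzero bit. A small fraction of random-looking chains keeps an observed nonzero bit from revealing more than $O(\log\log T)$ of that entropy.

## 5 Further Related Work

**CoT Theoretical Analysis.** The atomic sampling model is that of [1]. For complete chains, Joshi et al. [2] obtained bounds logarithmic in $T$, and Hanneke, Mehalel and Moran [3] removed the dependence on $T$. Li [4] found the optimal rate in terms of the single-step DS dimension, and Altabaa, Lafferty and Montasser [5] attained it for binary tokens by bagging. These works show that chains are learnable when the single-step class is. Theorem 1 starts from the learnability of chains and concludes that single steps suffice as data. Rohatgi et al. [7] prove a horizon barrier for next-token objectives under misspecification. Our lower bounds are realizable and hold for all learners.

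**Multi-Output Learning.** The closest earlier result is that of Raman, Subedi and Tewari [8]: a multi-label class is learnable exactly when each coordinate class is. This gives the qualitative form of Theorem 1 for binary labels. Their reduction learns each coordinate separately to error $\epsilon/T$, and so loses a power of $T$.

**Techniques.** Our upper bound uses leave-one-out prediction [9], the information-gain analysis of Bayesian learning [10], and compression by minimax and sampling [11]. Appendix A.2 uses a dyadic decomposition like the one in the Rademacher–Menshov inequality. The lower bounds use labels that name their hypothesis [12], Hayashi's soft-covering estimate [13], and the label-balancing argument of Kearns and Li [14]. We prove the forms that we need.

## 6 Conclusion and Future Work

When states track the prompt, breaking chains into independent steps costs at most $(\log T)^{3+o(1)}$ in sample size, and some tasks incur that cost. When states forget the prompt, the cost can be linear in $T$. This gives a statistical reason for state tracking even when the current state already determines the next step.

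**Limitations & Future Work.** Our learner is improper and computationally inefficient, and the hard tasks are artificial. At fixed accuracy, the two bounds differ by a factor $O((\log\log T)^8)$. The lower bounds keep $m/k$ fixed, and we have not determined how the price falls as the window grows to hold many steps.

## A Technical Appendices

### A.1 Proof of Lemma 2 (One-Scale Refinement)

The claim is trivial if $\rho>1/20$, so assume otherwise. Fix a coordinate $i$. For $c\in[A]$ put
$$p_c=\Pr[U=Y,\,Y_i=c],\quad b_c=\Pr[U\ne Y,\,U_i=c],\quad b'_c=\Pr[U\ne Y,\,Y_i=c].$$
Let $a_i$ maximize $p_c$, so that $p_c\le1/2$ for $c\ne a_i$. Write $p=\sum_{c\ne a_i}p_c$ and $b=\sum_{c\ne a_i}b_c$.

The event $\{U_i=Y_i\ne a_i\}$ has probability at least $p$. Under the product of the marginals of $U_i$ and $Y_i$, its probability is
$$\sum_{c\ne a_i}(p_c+b_c)(p_c+b'_c)\le(\tfrac12+2\rho)p+\rho b\le0.6p+\rho b .$$
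Apply the Donsker–Varadhan inequality to half the indicator of this event. Since $e^{1/2}-1<0.65$,
$$I(U_i;Y_i)\ge0.5p-0.65(0.6p+\rho b),\qquad\text{so}\qquad p\le10I(U_i;Y_i)+6\rho b. \tag{1}$$

If $a_i\ne f_i$, the maximality of $p_{a_i}$ gives $\Pr[U_i\ne f_i\mid U=Y]\ge1/2$. Summing over such $i$ yields $\operatorname{dist}(a,f)\le2t$. Hence $\operatorname{dist}(U,a)\le3t$ always. Summing (1) over all coordinates now gives
$$\mathbb E\big[\mathbf 1_{U=Y}\operatorname{dist}(Y,a)\big]\le10I+6\rho\,\mathbb E\big[\mathbf 1_{U\ne Y}\operatorname{dist}(U,a)\big]\le10I+18t\rho^2 .$$
Apply Markov's inequality and add $\Pr[U\ne Y]=\rho$. ∎

### A.2 Combining the Scales

In this subsection and the next, put
$$J=\lfloor\log_2T\rfloor+1,\qquad t_j=T2^{-j},\qquad \ell=1+\lceil\log_2J\rceil .$$
Thus $1\le t_{J-1}<2$.

**Lemma 6.** *Let $Y$ be a random string in $[A]^T$ and $\mathcal G_0\subseteq\dots\subseteq\mathcal G_J$ a filtration. For $0\le j<r\le J$ define*
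$$\beta_{j,r}=\min_a\Pr[\operatorname{dist}(Y,a)>t_j/6\mid\mathcal G_r],\qquad\rho_{j,r}=\Pr[\operatorname{dist}(Y,f_j)>t_j\mid\mathcal G_r],$$
*where $f_0$ is a fixed string and $f_r$ is a $\mathcal G_r$-measurable minimizer for $\beta_{r-1,r}$. Suppose that*
$$\beta_{j,r}\le\rho_{j,r}+800\rho_{j,r}^2+\delta_{j,r} \tag{2}$$
*for nonnegative $\mathcal G_r$-measurable variables $\delta_{j,r}$. Then $\Pr[Y\ne f_J]\le7000\,\ell^3\sum_{j<r}\mathbb E\delta_{j,r}$.*

*Proof.* Let $E_0=\emptyset$ and $E_j=\{\operatorname{dist}(Y,f_j)>t_{j-1}/6\}$ for $j\ge1$. Then $E_J=\{Y\ne f_J\}$, $\Pr[E_r\mid\mathcal G_r]=\beta_{r-1,r}$, and $\rho_{j,r}\le\Pr[E_j\mid\mathcal G_r]$. Put $\sigma_r=\sum_{j<r}\delta_{j,r}$.

*A dyadic tree.* Fix a shift $\tau\in\{0,\dots,2^{\ell-1}-1\}$, and set
$$L(r)=\gcd(r+\tau,2^{\ell-1}),\qquad p(r)=\max\{r-L(r),0\}.$$
If $p(r)>0$, then $L(r)<J\le2^{\ell-1}$, and so $L(p(r))\ge2L(r)$. Write $a\preceq r$ if $a$ is a positive term of the sequence $r,p(r),p(p(r)),\dots$ There are at most $\ell$ such terms, and each satisfies $a\le r<a+L(a)$. Grouping the integers of this interval by their value of $L$ gives
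$$\sum_{r:\,a\preceq r}L(r)\le L(a)\big(1+\tfrac12\log_2L(a)\big)\le\ell L(a). \tag{3}$$
Similarly, the average of $L(a)$ over $\tau$ is at most $\ell$.

*Alarms.* Put $X_r=\Pr[E_{p(r)}\mid\mathcal G_r]+\sigma_r$. An alarm occurs at time $r\ge1$ if

- (a) $X_r>1/(2400\,\ell L(r))$, or
- (b) $\Pr[E_j\mid\mathcal G_r]\ge1/2$ for some $j<r$.

Let $Q_r\in\mathcal G_r$ be the event that no alarm occurs through time $r$. We claim that
$$\beta_{r-1,r}\le e^{1/\ell}X_r\quad\text{on }Q_r. \tag{4}$$

Write $p=p(r)$ and $\lambda=1+1/(\ell L(r))$, so that $\lambda^{r-p}\le e^{1/\ell}$. We show by induction on $j=p,\dots,r-1$ that
$$\rho_{j,r}\le\lambda^{j-p}\Big(\rho_{p,r}+\sum_{p\le l<j}\delta_{l,r}\Big).$$
This is clear for $j=p$. If it holds at $j$, then $\rho_{j,r}\le eX_r\le1/(800\ell L(r))$, and (2) gives
$$\beta_{j,r}\le\lambda\rho_{j,r}+\delta_{j,r}\le\lambda^{j+1-p}\Big(\rho_{p,r}+\sum_{p\le l\le j}\delta_{l,r}\Big)\le e^{1/\ell}X_r<\tfrac12 .$$
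For $j=r-1$ this is (4). For $j<r-1$, consider two balls of radius $t_j/6$: one attaining $\beta_{j,r}$, and the one centred at $f_{j+1}$. Both have conditional probability above $1/2$, the second because (b) does not occur. They therefore intersect, and the first lies within distance $t_j/2=t_{j+1}$ of $f_{j+1}$. Thus $\rho_{j+1,r}\le\beta_{j,r}$, which completes the induction.

*Probability of an alarm.* Let $\alpha_r=\Pr[E_r\cap Q_r]$ and $\alpha'_r=\mathbb E[X_r\mathbf 1_{Q_{r-1}}]$. By (4) and the inclusion $Q_{r-1}\subseteq Q_{p(r)}$,
$$\alpha_r\le e^{1/\ell}\alpha'_r,\qquad\alpha'_r\le\alpha_{p(r)}+\mathbb E\sigma_r,\qquad\alpha_0=0 .$$
Iterating at most $\ell$ times bounds both $\alpha_r$ and $\alpha'_r$ by $e\sum_{a\preceq r}\mathbb E\sigma_a$.

By Markov's inequality, the first alarm is of type (a) at time $r$ with probability at most $2400\ell L(r)\alpha'_r$. If the first alarm is of type (b) and is caused by $j$, the martingale $\Pr[E_j\cap Q_j\mid\mathcal G_r]$, $r\ge j$, reaches $1/2$. By Doob's inequality this has probability at most $2\alpha_j$. Using (3),
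$$\Pr[E_J]\le\alpha_J+2\sum_j\alpha_j+2400\,\ell\sum_rL(r)\alpha'_r\le7000\,\ell^2\sum_aL(a)\,\mathbb E\sigma_a .$$
Neither $E_J$ nor $\sigma_a$ depends on $\tau$. Averaging over $\tau$ proves the lemma. ∎

### A.3 Proof of Theorem 1 (Reduction to Complete Chains)

Let $n$ be the integer part of the claimed bound. Put $N=\lfloor nT/(2J)\rfloor$ and $M=JN$, so that $nT/4\le M\le nT/2$.

**A finite game.** Fix prompts $x_1,\dots,x_M$, with repetitions allowed. An adversary chooses a matrix $w$ with rows $w_u=h_\psi(x_u)$, for some $\psi\in\Psi$. Independently, $\pi$ is a uniform permutation of $[M]$, and $i_1,\dots,i_M$ are independent and uniform in $[T]$. Write $O_s=(\pi(s),i_s,w_{\pi(s),i_s})$. The player sees $O_1,\dots,O_{M-1}$ and must predict the row $Y=w_{\pi(M)}$.

Suppose that every such game has a strategy that fails with probability at most $\epsilon/2$. We build an atomic learner from these strategies. It draws $i_1,\dots,i_{M-1}$ and takes an unused record from $S_{i_s}$ for each $s$. By the Chernoff bound, it runs out of records with probability at most $Te^{-n/6}$. At that cost we may treat the samples as unlimited.

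The learner reads the prompts of these records using $\iota$. Given a test prompt, it appends this prompt and sorts the list, breaking ties at random. The prompts are i.i.d. and independent of the indices, so their ranks form a uniform permutation independent of the sorted list and the indices. The learner plays the strategy for the sorted list.

With its coins fixed, this defines a map $\widehat h$ from prompts to chains. Set $\widehat\psi(z)=\widehat h(x)_i$ when $\iota(z)=(x,i)$, and define $\widehat\psi$ arbitrarily elsewhere. Whenever $\widehat h(x)$ is the true chain, $\widehat\psi$ generates it. The expected error is therefore at most $\epsilon/2+Te^{-n/6}\le\epsilon$.

By the minimax theorem, it remains to achieve failure probability $\epsilon/2$ when $w$ is drawn from an arbitrary known prior.

**The strategy.** Let $s_0=0$. For $r=1,\dots,J$, draw $s_r$ independently and uniformly from $\{(r-1)N,\dots,rN-1\}$. Let $\mathcal F_r$ be generated by $s_1,\dots,s_r$ and $O_1,\dots,O_{s_r}$. Let $\mathcal G_r$ be generated by $\mathcal F_r$ and $\pi(M)$. The conditional law of $w$ is the same given either: it is the prior conditioned on the revealed entries.

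For each row $u$, let $f_0(u)$ be the all-ones string, and let $f_r(u)$ be the first string $a$ that minimizes $\Pr[\operatorname{dist}(w_u,a)>t_{r-1}/6\mid\mathcal F_r]$. The strings $f_r=f_r(\pi(M))$ are then as in Lemma 6. The player outputs $f_J$. We now verify (2).

**A short description at each scale.** Fix $j<J$ and $\gamma\in(0,1)$, and put $K=\lceil8\log(1/\gamma)\rceil$. Given $w$ and $\mathcal F_j$, let $\mathcal L$ be the set of rows $u\notin\{\pi(1),\dots,\pi(s_j)\}$ with $\operatorname{dist}(w_u,f_j(u))\le t_j$.

Take a learner with expected error at most $1/4$ from $d$ complete chains, and let it shuffle its input first. For a multiset $\Gamma$ of $d$ labelled rows, let $p_\Gamma(y\mid u)$ be the probability that its output generates $y$ from $x_u$.

For every distribution on $\mathcal L$, some $\Gamma$ drawn from $\mathcal L$ and labelled by $w$ makes the mean of $p_\Gamma(w_u\mid u)$ at least $3/4$. By the minimax theorem, some distribution over such $\Gamma$ has $\mathbb E\,p_\Gamma(w_u\mid u)\ge3/4$ for every $u\in\mathcal L$. Draw $K$ multisets from it. For each $u\in\mathcal L$, Hoeffding's inequality shows that
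$$\frac1K\sum_{l=1}^Kp_{\Gamma_l}(w_u\mid u)>\frac12 \tag{5}$$
fails with probability at most $e^{-K/8}\le\gamma$. Hence some tuple $(\Gamma_1,\dots,\Gamma_K)$ satisfies (5) on all but a $\gamma$ fraction of $\mathcal L$. Let $\theta_j$ be the first such tuple, or a blank symbol if $\mathcal L$ is empty.

There are at most $(e(M+d)/d)^d$ multisets of $d$ rows. Each label lies in a known ball with at most $(TA)^{t_j}$ strings. Since $t_j\ge1$,
$$H(\theta_j\mid\mathcal F_j)\le t_jB,\qquad B=Kd\log\frac{3TA(M+d)}{d}. \tag{6}$$

Let $U_j$ be the string $y$ with $\frac1K\sum_lp_{\Gamma_l}(y\mid\pi(M))>1/2$, if one exists and lies within distance $t_j$ of $f_j$. Otherwise let $U_j=f_j$. Given $w$ and $\mathcal F_j$, the index $\pi(M)$ is uniform among the unseen rows. So the event
$$\{\operatorname{dist}(Y,f_j)\le t_j,\ U_j\ne Y\}$$
has probability at most $\gamma$. Let $\gamma_{j,r}$ be its conditional probability given $\mathcal G_r$.

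**The information budget.** For $r>j$, let $I_{j,r}$ be $\sum_iI(\theta_j;Y_i)$, computed under the conditional law given $\mathcal G_r$. Under that law, $U_j$ is a function of $\theta_j$, lies within distance $t_j$ of $f_j$, and differs from $Y$ with probability at most $\rho_{j,r}+\gamma_{j,r}$. Lemma 2 and data processing give (2) with
$$\delta_{j,r}=801\gamma_{j,r}+60I_{j,r}/t_j .$$

Given $O_1,\dots,O_s$, each of $\pi(s+1)$ and $\pi(M)$ is uniform among the unseen rows and independent of $w$. Also $i_{s+1}$ is uniform, and $\theta_j$ depends only on $w$ and $\mathcal F_j$. Averaging over each $s_r$, then using the chain rule and (6), gives
$$\sum_{r>j}\mathbb EI_{j,r}=\frac TN\sum_{s=jN}^{M-1}I(\theta_j;O_{s+1}\mid O_1,\dots,O_s,\,s_1,\dots,s_j)\le\frac{Tt_jB}{N}\le\frac{4Jt_jB}{n}.$$
Lemma 6 now yields
$$\Pr[Y\ne f_J]\le7000\,\ell^3J^2\,(801\gamma+240B/n).$$

Choose $\gamma$ so that the first term equals $\epsilon/4$. Then $\ell$ and $K$ are both $O(\log\frac{\log T}{\epsilon})$. The logarithm in (6) is $O(\log C+\log(TA/\epsilon))$, because $M/d\le Tn/d$. For a large enough $C$, the second term is also at most $\epsilon/4$. ∎

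### A.4 Reduction to a One-Block Window

It suffices to prove Theorem 3 and Proposition 5 for $m=k$. Both constructions keep a step counter in each block, so consecutive blocks differ. Both lower bounds hold for arbitrary maps from prompts to answers.

To obtain $m=\omega k$ and depth $T$, start from a one-block task of depth $\lceil T/\omega\rceil$. Replace each prompt by $\omega$ copies of itself. Let the new predictor apply the old one when all blocks in the window agree, and otherwise repeat the last block.

The new chain repeats each old block $\omega$ times, with the last run possibly cut short. It carries the same information and has the same final answer. The branching number and Assumption 1 are preserved. Each new record is a function of one old record, so $\omega n$ old records per step simulate $n$ new ones.

### A.5 Proof of Theorem 3 (Three Logarithms Are Necessary)

We first construct a class of maps from prompts to $\{0,1\}^T$, where a record of step $i$ shows a prompt and its $i$th bit. We embed this class in the sliding-window model at the end. Notation is local to this subsection. Set
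$$R=\lceil\log^4T\rceil,\quad J=\Big\lfloor\frac{\log T}{4\log R}\Big\rfloor,\quad G=R^J,\quad L=2J+2,$$
$$q_0=\frac{2\log R}{J^2},\quad q=1-(1-q_0)^J,\quad q'=\frac q{1-q}.$$
For large $T$ we have $R\ge J^4$ and $(\log R)/J\le q\le q'\le1/2$. In particular $(1-q')^J\le1/R$.

**A random string.** Each level $j\in[L]$ has a *seed* $\xi_j=(Z_j,c_j)$, consisting of a flag $Z_j\in\{0,1\}$ and a name $c_j$. All flags and names are independent. The table gives their laws, together with a number $H_j$ such that no value of $c_j$ has probability above $e^{-H_j}$.

| Level $j$ | $\Pr[Z_j=1]$ | Name $c_j$ | $H_j$ |
|---|---|---|---|
| Relay, $1\le j\le J$ | $1$ if $j=1$, else $1-q'$ | $R^j$ fair bits | $R^j\log2$ |
| Relay, $j=J+1$ | $1-q'$ | $R^j$ Bernoulli$(q')$ bits | $q'R^j$ |
| Cover, $J+2\le j<L$ | $q_0$ | $R^j$ uniform one-hot vectors of length $G$ | $R^j\log G$ |
| Noise, $j=L$ | $1/R$ | $T$ fair bits | $T\log2$ |

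The components of each name are independent. For large $T$ we have $H_{j+1}\ge2H_j$.

Let $\tau$ be the largest $j\le J+1$ with $Z_1=\dots=Z_j=1$. Let $Z$ be the maximum of the cover flags, so that $\Pr[Z=1]=q$.

Define $Y\in\{0,1\}^T$ as follows. If $Z_L=1$, then $Y=c_L$. Otherwise $Y$ has one segment for each level $j<L$, of the same length as $c_j$. A cover segment equals $Z_jc_j$. The relay segments are given below, with arithmetic applied coordinatewise.

| Segment | If $Z=0$ | If $Z=1$ |
|---|---|---|
| $j\le J$ | $\mathbf 1_{\tau=j}\,c_j$ | $1-\mathbf 1_{\tau\ge j}\,c_j$ |
| $j=J+1$ | $\mathbf 1_{\tau=j}\,c_j$ | $1-\mathbf 1_{\tau=j}$ |

The segments use at most $2R^{3J+1}<T$ coordinates. The last coordinate $Y_T$ is the first bit of $c_1$, and all remaining coordinates are zero.

**Each level moves the marginals little.** Let $y^j=\mathbb E[Y\mid\xi_1,\dots,\xi_j]$ and $\Lambda_j=\mathbb E\|y^j-y^{j-1}\|_1$. Because of the noise level, all entries of $y^j$ lie in $[\frac1{2R},1-\frac1{2R}]$ for $j<L$. We claim that
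$$\Lambda_j\le8H_j/J^3\qquad(j\in[L]). \tag{7}$$

First consider the relay levels, and condition on $Z_L=0$. For $j\le J$, the mean of segment $j$ given $\xi_1,\dots,\xi_j$ is
$$(1-q)q'\,\mathbf 1_{\tau\ge j}\,c_j+q\,(1-\mathbf 1_{\tau\ge j}\,c_j)=q .$$
Segment $J+1$ also has mean $q$ given $\xi_1,\dots,\xi_J$ and $Z_{J+1}$. The cover segments do not depend on relay seeds.

Thus a level $j\le J$ changes only the means of earlier relay segments and of $Y_T$. This gives $\Lambda_j\le2R^{j-1}$. Level $J+1$ can also change the mean of its own segment, but only when $\tau=J+1$, an event of probability at most $1/R$. This gives $\Lambda_{J+1}\le3R^J$.

For any other level $j$, let $Y'$ be the string obtained by setting $Z_j=0$. It does not depend on $\xi_j$, so $\Lambda_j\le2\mathbb E\|Y-Y'\|_1$. A cover flag changes at most $R^j$ bits of its own segment and $2R^{J+1}\le R^j$ relay bits. Hence $\Lambda_j\le4q_0R^j=8H_j/J^3$ at cover levels. Finally $\Lambda_L\le2T/R$. Since $R\ge J^4$ and $q'\ge1/J$, these bounds prove (7).

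**The class.** Take a prompt set $\mathcal X_0$ of size $T^3$. Take a tree of depth $L$ in which each node at depth $j-1$ has $K_j=\lfloor e^{H_j/8}\rfloor$ children. For every node at depth $j\ge1$ and every prompt, draw an independent level-$j$ seed.

Let $Y_v(x)$ be the string built from the seeds of $x$ on the path to the node $v$, with all deeper flags set to zero. The hypotheses are the maps $Y_\theta$, where $\theta$ is a leaf.

**Complete strings are easy.** Say that a relay node *fires* at $x$ if its flag and all earlier flags on its path equal one. Say that a cover or noise node fires if its own flag equals one. Depth-one nodes always fire. A node that does not fire has the same string as its parent. A node that fires displays its name at a fixed location in its string.

Let $v$ have depth $j$, and let $v'\ne v$ have depth between $1$ and $j$. The name of $v$ at $x$ is independent of $Y_{v'}(x)$. Hence
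$$\Pr[v\text{ fires at }x,\ Y_v(x)=Y_{v'}(x)]\le e^{-H_j}.$$
There are at most $e^{H_j/4}$ nodes at depth $j$, and at most twice as many at depth up to $j$. So, except with probability $2T^3\sum_je^{-H_j/2}=o(1)$, distinct nodes firing at the same prompt have distinct strings.

On this event, $Y_\theta(x)$ identifies the deepest node $v(x)$ on the path to $\theta$ that fires at $x$. The learner outputs $Y_v$ for the deepest node $v$ identified in its sample. It can err on $x$ only if $v(x)$ is strictly deeper than $v$. By exchangeability this has probability at most $1/(n+1)$.

**Single bits are hard.** Put $s=1/\log(2R)$ and $n_0=\lfloor sJ^3/500\rfloor$, so that $n_0=\Theta(\log^3T/(\log\log T)^4)$. Fix $n_0T$ distinct prompts and assign $n_0$ of them to each coordinate. Let $b$ list the corresponding bits.

For a node $v$ at depth $j$, let $Q_v$ be the following product law for $b$. The bit of a pair $(x,i)$ has mean $y^j_i$, evaluated at the seeds of $x$ on the path to $v$. Let $P_j$ be the average of $Q_v$ over the nodes at depth $j$. Then $P_L$ is the true law of $b$ under a uniform leaf. Under $P_0$ all bits are independent, and those of coordinate $T$ are fair.

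Let $u$ have depth $j-1$. Given the seeds on the path to $u$, the laws $Q_v$ of its children are independent. Each has mean $Q_u$, because the prompts are distinct. Use convexity of relative entropy, and then Jensen's inequality over the siblings of one child $v$. With $b\sim Q_v$, this gives
$$\mathbb E\,\mathrm{KL}(P_j\|P_{j-1})\le\mathbb E\log\Big(1+\frac{Q_v(b)}{K_jQ_u(b)}\Big)\le\frac{K_j^{-s}}{s}\,\mathbb E\Big(\frac{Q_v(b)}{Q_u(b)}\Big)^s. \tag{8}$$
The last step uses $\log(1+a)\le a^s/s$.

The last expectation factorizes over the prompts. For $1\le r\le2R$ we have $r^s-1=r^s(1-r^{-s})\le e(1-1/r)$. So any laws $P,Q$ of one bit with $P/Q\le2R$ satisfy
$$\mathbb E_P(P/Q)^s\le1+e\,\mathrm{TV}(P,Q).$$
The last expectation in (8) is therefore at most $\exp(en_0\Lambda_j)$, which is at most $e^{sH_j/20}$ by (7). Since $K_j\ge e^{H_j/10}$, Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(P_L,P_0)\le\sum_{j=1}^L\sqrt{s^{-1}e^{-sH_j/20}}=o(1).$$

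Now draw the $n_0T$ prompts independently and uniformly. They are distinct with probability $1-o(1)$. By Markov's inequality, we can fix the seeds so that the distinct-strings property holds and the total variation distance, averaged over these prompts, is $o(1)$.

Regard one prompt assigned to coordinate $T$ as the test prompt. Under $P_0$ its bit is fair and independent of the rest. Hence, under a uniform leaf and uniform prompts, every rule using fewer than $n_0$ records per step mispredicts the last bit with probability at least $0.49$.

**Dependence on $d$ and $\epsilon$.** Take $d$ disjoint copies of the class, with a leaf chosen separately in each. Add one dummy prompt whose string is always zero. Run the learner for complete strings in each copy. Among $n+1$ prompts, at most $d$ are strictly deepest within their copy, so the expected error is at most $d/(n+1)$. Hence $n_{\rm chain}(\epsilon)\le d/\epsilon$.

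For the lower bound, choose the leaves independently and uniformly. Spread mass $3\epsilon/d$ uniformly over each copy, and give the rest to the dummy prompt. Suppose that $n\le dn_0/(6\epsilon)$. A given copy receives fewer than $n_0$ records at every step, except with probability $Te^{-n_0/6}=o(1)$. The other records are independent of its leaf. The error on the last bit is thus at least $3\epsilon(0.49-o(1))>\epsilon$.

**Embedding.** Let $m=k$, and let a block encode a prompt, a step counter and one payload bit. This takes $k=O(\log(dT))$ binary tokens. Use depth $2T$ or $2T+1$. Emit the bits of the string at alternate steps, ending with the last bit at the last step. Use payload zero in all other blocks, including the initial one.

Assumption 1 holds and $A=2$. Each record shows at most one bit of the string, and each coordinate appears in the records of at most two steps. The lower bound therefore loses only a constant factor. ∎

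### A.6 Proof of Proposition 5 (Necessity of Tracking)

**The task.** Let $m=k$ and $D=\lfloor T/3\rfloor$, and choose a prime $p\in[T^5,2T^5]$. A block of $O(\log T)$ bits encodes a step counter, an index $j\in[D+1]$, a point $u\in\mathbb F_p^2$, a bit $a$ and a register $y\in\mathbb F_p$. Prompts have counter zero, $j\le D$ and $y=0$.

A hypothesis is a bit $b$ together with a polynomial $g$ of degree less than $D$. Call $u$ *marked* if it lies on the graph of $g$. Each step increments the counter, and the only other changes are the following.

- At step $2j-1$, where $j\le D$ is the current index, add $b$ to $a$ modulo two if $u$ is unmarked, and add $1-b$ if $u$ is marked.
- At step $2j$, where $j\le D$ is the current index, increment $j$ if $u$ is marked.
- At step $2D+l$, for $l\in[D]$, set $y=g(l)$ if $u$ is marked.

**Complete chains are easy.** Every chain shows whether its point is marked, and hence reveals $b$. A marked chain also reveals $g$. If no sampled chain is marked, the learner treats all points as unmarked. It errs only when the test prompt is the only marked one among $n+1$ prompts. This has probability at most $1/(n+1)$.

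**Atomic steps are hard.** Draw $b$ and $g$ uniformly. Let $\mu$ choose uniformly among $D+1$ types, with $a$ always an independent fair bit. *Ordinary* type $j\in[D]$ has index $j$ and a uniform point. The *special* type has index $1$ and a uniform marked point. Suppose that $n\le T/200$.

Compare this with an ideal experiment. There, ordinary prompts behave as unmarked, special prompts have independent uniform points but behave as marked, and the values $g(1),\dots,g(D)$ are independent and uniform. The two experiments can be coupled to agree unless one of the following happens.

- The test prompt is special, or some ordinary point is marked. This has probability at most $1/(D+1)+(nT+1)/p$.
- The first coordinates of the special points collide with each other or with $[D]$. This has probability at most $(nT+D)^2/p$.
- More than $D/3$ records are special. Their expected number is at most $3n$, so this has probability at most $9n/D$.

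Indeed, each special record involves at most three values of $g$, and any $D$ distinct values of $g$ are independent and uniform. The coupling fails with probability at most $0.135+o(1)$.

In the ideal experiment the data are independent of $b$. For $j\le D$, a record of step $2j-1$ with index $j$ is equally likely to be special or of ordinary type $j$. Its input state has the same law in both cases, so the bit added to $a$ is fair. Every other record shows an unchanged fair bit $a$, independent of the remaining fields, and those fields do not involve $b$.

The final answer on an ordinary test prompt contains $a+b$ modulo two. Every learner therefore errs with probability at least $1/2-0.135-o(1)>1/4$. ∎
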